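\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\Mis}{\mathcal{M}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}

\title{Hermitian spectral clustering of directed graphs:\\ an elementary analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clusters of a directed graph (digraph) may be visible only through the
orientation of its edges. Cucuringu, Li, Sun and Zanetti showed that such
clusters can be recovered from a Hermitian adjacency matrix, and bounded the
number of misclassified vertices in a directed stochastic block model. Their
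proof depends on a matrix concentration inequality, the Davis--Kahan theorem,
and an argument that separates the optimal $k$-means centroids. We prove their
theorem without any of these. The proof takes about a page, and assumes nothing
beyond Markov's inequality and the spectral theorem. It also shows that the
spectral gap hypothesis of the theorem can be replaced by a weaker condition on
the edge density alone.
\end{abstract}

\section{Introduction}

Spectral clustering is a standard way of dividing a graph into groups of similar
vertices: one embeds the vertices using a few eigenvectors, and runs $k$-means
on the resulting points. In an undirected graph the groups are usually told
apart by their edge densities. In a digraph, however, the density can be the
same everywhere while the edges flow mostly from one group to another, as people
do in a migration network. To find such groups, Cucuringu, Li, Sun and
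Zanetti~\cite{CLSZ} encode the two orientations of an edge by $i$ and $-i$, and
cluster with the resulting Hermitian matrix. Their main theorem bounds the error
of this method on random digraphs with planted clusters.

Guarantees of this kind are normally assembled from large components. A matrix
concentration inequality controls the noise, Weyl's inequality locates the
eigenvalues, and the Davis--Kahan theorem controls the eigenvectors. One then
shows that $k$-means places one centre near each cluster. We observe that the
theorem of~\cite{CLSZ} needs much less. The crudest count of closed walks
already bounds the noise well enough. Because the algorithm selects eigenvectors
by a threshold, there is no need to locate any eigenvalue. Finally, it does not
matter whether $k$-means finds every cluster, since its cost pays for the
clusters it misses.

The paper is organised as follows. Sections~\ref{sec:model} and~\ref{sec:algo}
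recall the model and the algorithm. Section~\ref{sec:analysis} states the
theorem, and compares our argument with earlier ones. The complete proof is in
Appendix~\ref{sec:proofs}. Appendix~\ref{sec:extra}, on which that proof does
not depend, treats other values of the threshold.

\paragraph{Notation.}
We write $u\leadsto v$ for an edge directed from $u$ to $v$. The Hermitian
adjacency matrix $A$ of a digraph has $A_{u,v}=i$ and $A_{v,u}=-i$ whenever
$u\leadsto v$, and zeros elsewhere. For a matrix $M$, we denote its spectral
norm by $\|M\|$, its Frobenius norm by $\|M\|_\Fr$, its conjugate transpose by
$M^*$, and its $u$th row by $M(u,\cdot)$. The standard basis of $\mathbb{C}^k$
is $e_0,\dots,e_{k-1}$, and $\mathbf{1}_{k\times k}$ is the all-ones matrix.
Projections are orthogonal, and logarithms are natural.

\section{Directed stochastic block model}\label{sec:model}

Fix integers $k,n\ge2$, probabilities $p,q$, and a matrix
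$F\in[0,1]^{k\times k}$ with $F_{j,\ell}+F_{\ell,j}=1$ for all $j,\ell$. A graph
$G\sim\mathcal{G}(k,n,p,q,F)$ has $N=kn$ vertices, split into clusters
$C_0,\dots,C_{k-1}$ of size $n$. Distinct vertices $u\in C_j$ and $v\in C_\ell$
are joined with probability $p$ if $j=\ell$, and $q$ otherwise. If they are
joined, the edge is $u\leadsto v$ with probability $F_{j,\ell}$, and
$v\leadsto u$ otherwise. Different pairs are independent. The theorem
of~\cite{CLSZ} concerns the case $p=q>0$, which we assume throughout.

\emph{Example.} Let $k\ge3$ and $\eta\in[0,1/2)$. The \emph{cyclic block model}
has $F_{j,j+1}=1-\eta$ and $F_{j+1,j}=\eta$, with indices modulo $k$, and all
other entries equal to $1/2$. Its edges tend to circulate around the clusters.

\section{Algorithm}\label{sec:algo}

We analyse the following algorithm from~\cite{CLSZ}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
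\textbf{Algorithm 1.} \emph{Input:} the matrix $A$, the number $k$, and a
threshold $\eps>0$.
\begin{enumerate}\itemsep0pt
\item Let $P$ be the projection on the span of the eigenvectors of $A$ whose
eigenvalues satisfy $|\lambda|>\eps$.
\item Run $k$-means on the rows of $P$, and output the resulting partition
$S_0,\dots,S_{k-1}$.
\end{enumerate}
\end{minipage}}
\end{center}

The matrix $P$ is real, being a spectral projection of the real symmetric matrix
$A^2$. We call the sets $S_j$ \emph{parts}, and allow them to be empty. As
in~\cite{CLSZ}, the $k$-means routine may be any algorithm with a constant
approximation ratio $\alpha\ge1$. This means that every part has a centre, and
that the matrix $X$ whose $u$th row is the centre of the part containing $u$
satisfies
\begin{equation}\label{eq:kmeans}
\|X-P\|_\Fr^2\le\alpha\,\|Y-P\|_\Fr^2
\quad\text{for every $Y\in\mathbb{R}^{N\times N}$ with at most $k$ distinct rows.}
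\end{equation}
The number of misclassified vertices is
\[
\Mis=\min_\sigma\sum_{j=0}^{k-1}|C_j\,\triangle\,S_{\sigma(j)}|
    =2\min_\sigma\sum_{j=0}^{k-1}|C_j\setminus S_{\sigma(j)}|,
\]
where $\sigma$ ranges over the permutations of $\{0,\dots,k-1\}$.

\paragraph{Choice of $\eps$.}
Unless stated otherwise we take $\eps=20\sqrt{pkn\log n}$, the value used in the
original proof~\cite[Lemma~7]{CLSZ}. Section~3 of that paper mentions a smaller
value, $\eps_0=10\sqrt{pn\log(pn)}$. We show in Appendix~\ref{sec:extra} that
the theorem also holds with $\eps_0$ when $k\le\log(pn)$, and that it can fail
with $\eps_0$ when $k$ is large.

\section{Analysis}\label{sec:analysis}

Write $A=B+R$, where $B=\E A$ and $R$ is the noise. Let
$\tF=(2F-\mathbf{1}_{k\times k})\cdot i$, which is Hermitian, and let $\Pi$ be
the projection on its image. Following~\cite{CLSZ}, we say that $\tF$ has a
\emph{$\theta$-distinguishing image} if any two of the $k$ rows of $\Pi$ are at
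distance at least $\theta$. The \emph{spectral gap} $\trho$ is the least
absolute value of a nonzero eigenvalue of $\tF$.

Let $Z$ be the $N\times k$ matrix whose $j$th column is the indicator vector of
$C_j$ divided by $\sqrt n$. Then $Z^*Z=I$ and $B=pn\,Z\tF Z^*$. The projection
on the image of $B$ is therefore $Q=Z\Pi Z^*$, which is real because $iB$ is
real. We read off two facts.
\begin{itemize}\itemsep0pt
\item[(F1)] $B$ has rank at most $k$, and its nonzero eigenvalues have absolute
value at least $\trho pn$.
\item[(F2)] For $u\in C_j$, the row $Q(u,\cdot)$ equals
$c_j=\Pi(j,\cdot)Z^*/\sqrt n$. If $\tF$ has a $\theta$-distinguishing image,
then $\|c_j-c_\ell\|\ge\theta/\sqrt n$ for $j\ne\ell$.
\end{itemize}

The next statement is \cite[Theorem~2]{CLSZ}, with an explicit failure
probability and an explicit range for $C$. Its last sentence is an addition.

\begin{thm}[Main Theorem]\label{thm:main}
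Let $G\sim\mathcal{G}(k,n,p,p,F)$, where $\tF$ has a $\theta$-distinguishing
image for some $\theta>0$. Suppose that
\begin{equation}\label{eq:gap}
\trho\ge C\,\frac{k}{\theta}\sqrt{\frac{\log n}{pn}}
\end{equation}
for some $C\ge4$. Then, with probability at least $1-1/N$, the output of
Algorithm~1 satisfies
\[
\Mis=O\!\left(\frac{\alpha\,k^2\log n}{\trho^{\,2}\,\theta^2\,p}\right),
\]
where the implied constant is absolute. The same holds if \eqref{eq:gap} is
replaced by the weaker condition
\begin{equation}\label{eq:density}
pn\ge4k\log n.
\end{equation}
\end{thm}

All the parameters may depend on $n$. The proof shows that $\|R\|\le\eps$ with
high probability, that this forces $\|P-Q\|_\Fr$ to be small, and that
$\|P-Q\|_\Fr$ controls $\Mis$. For the example of Section~\ref{sec:model} we
obtain the following.

\begin{cor}\label{cor:cyclic}
In the cyclic block model with $pn\ge4k\log n$, we have
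$\Mis=O\big(\alpha k^4\log n/((1-2\eta)^2p)\big)$ with probability at least
$1-1/N$.
\end{cor}

This contains \cite[Corollary~3]{CLSZ}, which assumes
$pn=\omega\big(k^3\log n/(1-2\eta)^2\big)$.

\paragraph{Comparison with other analyses.}
The division into three steps is standard; see Lei and Rinaldo~\cite{LR}.
In~\cite{CLSZ} the steps are carried out with the matrix inequality of Chung and
Radcliffe~\cite{CR}, the Davis--Kahan theorem~\cite{DK}, and a proof by
contradiction that the optimal centroids are far apart. The last two both
use~\eqref{eq:gap}.\footnote{The arXiv version of~\cite{CLSZ} takes the distinct
rows of $Q$ to be $\theta$ apart, rather than $\theta/\sqrt n$, and gives up a
factor of order $n$ in bounding $\|P-Q\|_\Fr^2$. The two factors cancel in the
final bound.}
The closest later analysis that we know is by Zhang, Dong and
Cucuringu~\cite{ZDC}, for two clusters and a related Hermitian matrix. It
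dispenses with a gap assumption, but uses the matrix Bernstein inequality,
Weyl's inequality, a variant of the Davis--Kahan theorem, and a $k$-means lemma.
The guarantees in~\cite{LS,TZ} concern Hermitian Laplacians and other
hypotheses. Our proof invokes none of these results.

The simplification lies in how little each step has to do; the devices we use
have earlier sources. Lemma~\ref{lem:noise} is the classical trace
method~\cite{FK}, with the encoding of a walk by new and old steps used, for
instance, by Hsieh, Kothari and Mohanty~\cite{HKM}. Lemma~\ref{lem:proj}
combines a residual estimate, in the spirit of~\cite{DK,McS}, with a trace
identity like the one in the structure theorem of Macgregor and Sun~\cite{MS}.
It needs only an inequality between the ranks of $P$ and $Q$, which is why no
gap condition appears. Lemma~\ref{lem:round} is a relative of
\cite[Lemma~5.3]{LR}, without the assumption that the error is small. Its map
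from parts to clusters is the one in~\cite{MS}, where it is turned into a
permutation by an iterative argument with four cases. For clusters of equal size
a single count does this.

\appendix
\section{Appendix}

Section~\ref{sec:proofs} proves the statements of Section~\ref{sec:analysis},
and Section~\ref{sec:extra} discusses smaller thresholds.

\subsection{Omitted proof details}\label{sec:proofs}

We begin with the only probabilistic step.

\begin{lem}\label{lem:noise}
If $pN\ge4\log N$, then $\|R\|\le12\sqrt{pN\log N}$ with probability at least
$1-1/N$.
\end{lem}

\begin{proof}
Let $m=\lceil\log N\rceil\le2\log N$, so that $2m\le pN$. The Hermitian matrix
$R$ has zero diagonal. Its entries above the diagonal are independent and
centred, with $|R_{u,v}|\le2$ and $\E|R_{u,v}|^2\le p$. Hence
$\E|R_{u,v}|^t\le2^{t-1}p$ for $t\ge2$.

Expand $\E\tr R^{2m}$ as a sum over closed walks of length $2m$. A walk that
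traverses some pair $\{u,v\}$ exactly once contributes zero. Any other walk uses
$j\le m$ distinct pairs, and contributes at most $p^j2^{2m-j}$ in absolute
value. To specify such a walk, we give its first vertex and the $j$ times at
which it uses a new pair. There are then at most $N$ choices for each of these
$j$ steps, and at most $m$ for each remaining step, as it repeats an earlier
pair. Therefore
\[
\E\|R\|^{2m}\le\E\tr R^{2m}
\le N\sum_{j\le m}\binom{2m}{j}(pN)^j(2m)^{2m-j}
\le N4^m(pN)^m(2m)^m\le N(16pN\log N)^m.
\]
By Markov's inequality, the claim fails with probability at most
$N9^{-m}\le1/N$.
\end{proof}

Next we compare the two projections.

\begin{lem}\label{lem:proj}
For any threshold $\eps\ge\|R\|$, we have
$\|P-Q\|_\Fr^2\le8k\eps^2/(\trho pn)^2$.
\end{lem}

\begin{proof}
A nonzero vector $x$ in the image of $P$ has $\|Ax\|>\eps\|x\|\ge\|Rx\|$, so
$Bx\ne0$. Thus $B$ is injective on this image, and
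$\tr P\le\operatorname{rank}B=\tr Q$. It follows that
\[
\|P-Q\|_\Fr^2=\tr P+\tr Q-2\tr(PQ)\le2\tr\big((I-P)Q\big)=2\sum_f\|(I-P)f\|^2,
\]
where $f$ runs over an orthonormal basis of the image of $B$ consisting of
eigenvectors of $B$. By (F1) there are at most $k$ terms, and each satisfies
\[
\trho pn\,\|(I-P)f\|\le\|(I-P)Bf\|\le\|(I-P)A\|+\|R\|\le2\eps.\qedhere
\]
\end{proof}

The last lemma deals with $k$-means.

\begin{lem}\label{lem:round}
If $\tF$ has a $\theta$-distinguishing image with $\theta>0$, then
$\Mis\le64\alpha n\|P-Q\|_\Fr^2/\theta^2$.
\end{lem}

\begin{proof}
Taking $Y=Q$ in \eqref{eq:kmeans} gives
$\|X-Q\|_\Fr\le\|X-P\|_\Fr+\|P-Q\|_\Fr\le2\sqrt\alpha\,\|P-Q\|_\Fr$. Assign each
part to a cluster $C_\ell$ for which $c_\ell$ is nearest to the centre of the
part. Call $u\in C_j$ \emph{bad} if its part is assigned to some
$C_\ell\ne C_j$. In that case (F2) gives
\[
\theta/\sqrt n\le\|c_j-c_\ell\|\le2\|X(u,\cdot)-c_j\|=2\|X(u,\cdot)-Q(u,\cdot)\|.
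\]
Squaring and summing, the number $b$ of bad vertices is at most
$16\alpha n\|P-Q\|_\Fr^2/\theta^2$.

A cluster that receives no part consists of $n$ bad vertices, so at most $b/n$
clusters receive none. As there are $k$ parts and $k$ clusters, at most $b/n$
clusters receive more than one, and these contain at most $b$ vertices in total.
Choose $\sigma$ so that every cluster receiving exactly one part is matched with
that part. A vertex of $C_j\setminus S_{\sigma(j)}$ is then either bad or in a
cluster that receives more than one part. Hence $\Mis\le2(b+b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $\tF$ have modulus at most $1$, so
$\trho\theta\le\trho\,\|\Pi(e_0-e_1)\|\le\|\tF(e_0-e_1)\|\le2\sqrt k$. Thus
\eqref{eq:gap} implies \eqref{eq:density}. In turn, \eqref{eq:density} gives
$k\le n$, and so
\begin{equation}\label{eq:logs}
pN\ge16\log n\ge8\log N.
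\end{equation}
By Lemma~\ref{lem:noise}, with probability at least $1-1/N$ we have
$\|R\|\le12\sqrt{2pN\log n}\le\eps$. On this event Lemmas~\ref{lem:proj}
and~\ref{lem:round} yield
\begin{equation}\label{eq:final}
\Mis\le\frac{512\,\alpha\,k\,\eps^2}{\trho^{\,2}\theta^2p^2n},
\end{equation}
and it remains to substitute $\eps^2=400\,pkn\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cyclic}]
As observed in~\cite{CLSZ}, $\tF$ is circulant. For $0\le j<k$, the vector
$(e^{2\pi ij\ell/k})_\ell$ has eigenvalue $-2(1-2\eta)\sin(2\pi j/k)$. Hence
$\trho\ge2(1-2\eta)\sin(\pi/k)\ge4(1-2\eta)/k$. The kernel is spanned by the
all-ones vector and, if $k$ is even, by $((-1)^\ell)_\ell$. For $j\ne\ell$,
therefore, $\|\Pi(e_j-e_\ell)\|^2$ equals $2$ if $k$ is odd, and is at least
$2-4/k\ge1$ if $k$ is even. Now apply Theorem~\ref{thm:main} with $\theta=1$.
\end{proof}

\subsection{Additional results on the threshold}\label{sec:extra}

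Lemmas~\ref{lem:proj} and~\ref{lem:round} give \eqref{eq:final} for every
$\eps\ge\|R\|$, so a better bound on the noise permits a smaller threshold.
Bounds of order $\sqrt{pN}$ are well known~\cite{Seg,FO,LR}. We include a direct
proof because we need the constant $10$. The opening steps below are the marked
steps of Sinai and Soshnikov~\cite{SS}, and the count is close to
Seginer's~\cite{Seg}.

\begin{pro}\label{pro:sharp}
Assume \eqref{eq:density}, and let $\tF$ have a $\theta$-distinguishing image
with $\theta>0$. With probability at least $1-1/N$ we have
$\|R\|\le10\sqrt{pN}$, and hence \eqref{eq:final} holds for every
$\eps\ge10\sqrt{pN}$.
\end{pro}

In particular, Theorem~\ref{thm:main} holds with the threshold $\eps_0$ whenever
$k\le\log(pn)$. With the threshold $10\sqrt{pN}$ it holds for all $k$, and the
factor $\log n$ disappears from its conclusion.

\begin{proof}
Let $m=\lfloor pN\rfloor$ and $D=A-A'$, where $A'$ is an independent copy of
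$A$. By Jensen's inequality, $\E\|R\|^{2m}\le\E\|D\|^{2m}\le\E\tr D^{2m}$. The
entries of $D$ are symmetrically distributed, with $|D_{u,v}|\le2$ and
$\E|D_{u,v}|^2\le2p$. So a closed walk of length $2m$ contributes to
$\E\tr D^{2m}$ only if it uses every pair an even number of times. If it visits
at least $j$ vertices, it uses at least $j-1$ pairs and contributes at most
$4^mp^{j-1}$ in absolute value.

At any moment of such a walk, call a pair \emph{open} if it has been used an odd
number of times so far. Then $m$ steps open a pair and $m$ steps close one. Let
$a_v$ be the total number of opening steps into $v$. Suppose that the walk is at
$v$, and let $o_{\rm in},o_{\rm out},c_{\rm in},c_{\rm out}$ count the opening
and closing steps made so far into and out of $v$. Since
$o_{\rm out}+c_{\rm out}\le o_{\rm in}+c_{\rm in}$, the number of open pairs
containing $v$ is
\[
o_{\rm in}+o_{\rm out}-c_{\rm in}-c_{\rm out}
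\le2(o_{\rm in}-c_{\rm out})\le2(a_v-c_{\rm out}).
\]
Thus at most $a_v$ closing steps leave $v$, and in fact exactly $a_v$, as
$\sum_va_v=m$. They have at most $2a_v,2a_v-2,\dots,2$ options in turn.

Fix the first vertex and the vector $(a_v)$. The walk is determined by the times
of its opening steps, the sequence of their endpoints, and the list of options
taken by the closing steps out of each vertex. So the number of walks is at most
\[
4^m\cdot\frac{m!}{\prod_va_v!}\cdot\prod_v2^{a_v}a_v!=8^mm!.
\]
There are $\binom Nj\binom{m-1}{j-1}$ vectors $(a_v)$ with $j$ nonzero entries,
and $(pN)^j/j!\le(pN)^m/m!$ for $j\le m$. Therefore
\[
\E\|R\|^{2m}\le N\,32^m\,m!\sum_{j=1}^m\binom{m-1}{j-1}\frac{N^jp^{j-1}}{j!}
\le\frac Np\,(64pN)^m.
\]
By \eqref{eq:logs}, $m\ge7\log N$ and $1/p\le N$. Markov's inequality now bounds
the probability that $\|R\|>10\sqrt{pN}$ by $N^2(0.64)^m\le1/N$.
\end{proof}

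Some restriction on $k$ is necessary if $\eps_0$ is used.

\begin{pro}
With $\eps=\eps_0$ and $\alpha=2$, the conclusion of Theorem~\ref{thm:main} can
fail under \eqref{eq:gap}, however large the constant $C$ is.
\end{pro}

\begin{proof}
Take the cyclic block model with $p=1$, $\eta=0$, $k=\lfloor n^{1/5}\rfloor$ and
$n$ large. By the proof of Corollary~\ref{cor:cyclic}, $\trho\ge4/k$ and we may
take $\theta=1$. So \eqref{eq:gap} holds, and the claimed bound is
$O(k^4\log n)=o(n)$. Moreover $\|B\|\le2n$, so by Lemma~\ref{lem:noise} we have
$\|A\|\le3n$ with probability at least $1-1/N$. On this event
\[
N(N-1)=\tr A^2\le9n^2\tr P+N\eps_0^2=9n^2\tr P+100Nn\log n,
\]
and hence $\tr P\ge(1-o(1))k^2/9\ge2k$.

Given any partition into $k$ parts, let $W$ be the projection on the span of
their indicator vectors. The best centres are the means, and their cost is
$\|P-WP\|_\Fr^2=\tr P-\tr(WP)$, which lies between $\tr P-k$ and $\tr P$. Every
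partition is therefore a $2$-approximate solution. This includes one that
spreads each cluster as evenly as possible over the parts, for which
$\Mis\ge2(N-k\lceil n/k\rceil)\ge N$.
\end{proof}

\end{document}
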